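\documentclass[onecolumn,journal,12pt]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corol}{Corollary}
\newtheorem{defn}{Definition}
\newtheorem{fact}{Fact}

\newcommand{\Ck}{C_{\mathrm{key}}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cW}{\mathcal{W}}

\title{Secret-Key Generation over Wiretap Channels:\\ The Capacity Is Uncomputable for Every Fixed Rational Correlated Source of Full Support}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

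\begin{abstract}
We consider two terminals that observe a finite memoryless source and generate a secret key over an independent discrete memoryless wiretap channel, without public discussion. The capacity is known for every source when the channel is suitably ordered. We ask which sources admit a formula that is valid for every channel. Fix any correlated source with positive rational probabilities, such as a doubly symmetric binary source with crossover probability $1/4$. We prove that no algorithm, given a rational channel and an integer bandwidth expansion factor, approximates the secret-key capacity to within a fixed additive constant. Among rational sources of full support, the capacity is therefore computable exactly when the two observations are independent. None of the other such sources has a finite-letter capacity formula with computable cardinality bounds. The proof works just below the Slepian--Wolf rate. There the receiver's uncertainty about the source breaks into indivisible pieces, and a near-optimal code must reuse these pieces as channel noise in a rigid combinatorial pattern.
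\end{abstract}

\section{Introduction}

Two terminals can obtain a secret key from a noisy channel or from correlated observations. For a wiretap channel, the optimal rate was found by Wyner~\cite{wyner} and by Csisz\'ar and K\"orner~\cite{ck}. For correlated sources and a public link, the problem was posed by Maurer~\cite{maurer} and by Ahlswede and Csisz\'ar~\cite{ac}, and the case of a one-way link of limited rate was solved by Csisz\'ar and Narayan~\cite{cn}. With one-way communication, each resource by itself thus has a single-letter theory.

Khisti, Diggavi and Wornell~\cite{kdw} asked what the two resources are worth together. In their model the wiretap channel must both reconcile the sources and supply secrecy of its own. They gave lower and upper bounds on the secret-key capacity, and showed that the bounds agree for every source when the channel is a product of reversely degraded components. Prabhakaran, Eswaran and Ramchandran~\cite{per} studied the problem independently and gave a joint source-channel scheme. Bassi, Piantanida and Shamai~\cite{bps} found the capacity under several less-noisy orderings. The strongest general lower bound that we know of is due to Bunin \emph{et al.}~\cite{bunin}. These works leave the capacity for a general channel open, even when the source is a pair of correlated fair bits.

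In the applications that motivate the model, such as sensor readings and biometrics, the source is dictated by nature and is usually given a simple description. The natural goal is then a formula for that one source, valid over all channels. A hardness result for specially designed sources would leave this goal intact.

We show that the goal cannot be reached for any correlated source with positive rational probabilities. For each such source, however small its alphabets and however weak its correlation, the capacity is an uncomputable function of the channel and the bandwidth expansion factor. The eavesdropper needs no source observation of her own. The result extends to many sources with zero entries, and it completely classifies the rational sources in which the receiver's observation is binary.

Since the source is not ours to design, all structure has to come from coding. Suppose that the channel rate is slightly too small to convey the source exactly. We show that the best form for the receiver's residual uncertainty is a sparse set of errors at unknown positions, which we call \emph{atoms}. The position of an atom carries many bits, but the atom costs a fixed amount of key until its position has been almost completely resolved. Atoms are therefore indivisible. The sender can use their positions as the noise that confuses the eavesdropper, so that each noise symbol that reaches the receiver also corrects a source error. We build channels that need more noise symbols than there are atoms. Different channel uses must then share atoms, and the eavesdropper's observations constrain the pattern of sharing. A suitable pattern exists essentially when a given Turing machine halts.

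The last step rests on the undecidability of subgroup tests, proved by Bowen, Chapman, Lubotzky and Vidick~\cite{bclv} and Bowen, Chapman and Vidick~\cite{bcv}. The closest use of these tests is Xiao's proof that quantum capacity is uncomputable~\cite{xiao}. There, as here, the block length supplies the points of a finite action, and colors certify that points are distinct. That construction relies on noncommuting signals. Earlier undecidability results concern channels with memory~\cite{epg} and network coding~\cite{li}. Our first estimate on the source is a high-resolution form of Mrs.\ Gerber's lemma~\cite{wz}, and our rigidity argument uses the product test of Harrow and Montanaro~\cite{hm}. What is new is the decomposition into atoms, the rigidity of codes that reuse them, and the resulting theorem for a fixed and essentially arbitrary source.

Section~\ref{sec:problem} sets up the problem and Section~\ref{sec:results} states the results. The channels are built in Section~\ref{sec:channel}. Sections~\ref{sec:ach} and~\ref{sec:conv} prove the lower and upper bounds on their capacity, and Section~\ref{sec:concl} concludes.

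\section{Problem Statement}
\label{sec:problem}

\subsection{Secret-key capacity}

All alphabets are finite and logarithms are binary. The sender observes $\bU=U^N$ and the receiver observes $\bV=V^N$, drawn i.i.d.\ from $p_{UV}$. They have $n$ uses of a memoryless channel $p_{YZ|X}$, where $N=\beta n$ and $\beta$ is the bandwidth expansion factor. From $\bU$ and private randomness, the sender produces a key $K$ and an input $X^n$. The receiver estimates $K$ from $(\bV,Y^n)$. The eavesdropper sees only $Z^n$.

A rate $R$ is achievable if there are codes, with key alphabets of size $2^{O(n)}$, for which the error probability vanishes, $H(K)\ge nR-o(n)$ and $I(K;Z^n)=o(n)$. The secret-key capacity $\Ck$ is the supremum of the achievable rates.

\subsection{Nested sources}

We assume that every value of $U$ has positive probability, and write $P_u=p_{V|U}(\cdot|u)$.

\begin{defn}
A source is \emph{nested} if there are $u,u'$ such that $P_u\ne P_{u'}$ and the support of $P_u$ is contained in that of $P_{u'}$.
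\end{defn}

A source of full support is nested unless $U$ and $V$ are independent. Merging values of $U$ with the same row $P_u$ does not change $\Ck$, because the sender can resample the original value privately. In the proofs we therefore take the rows to be distinct. For a nested source,
\begin{equation}
\delta=\min_{u\ne u'}\KL(P_u\|P_{u'})
\end{equation}
is then positive and finite. We fix $u_0,u_1$ with $\KL(P_{u_1}\|P_{u_0})=\delta$.

\subsection{Computability}

The source is fixed throughout. An \emph{instance} consists of a channel with rational transition probabilities and a positive integer $\beta$. A real function of the instance is \emph{computable} if an algorithm approximates it to any requested accuracy. It is \emph{upper semicomputable} if an algorithm lists rational upper bounds that converge to it.

A \emph{finite-letter formula} is an algorithm that turns an instance into a maximization over probability distributions on a finite set. The objective is a rational combination of entropies, or a minimum of finitely many such combinations. The constraints are finitely many equalities and non-strict inequalities, with rational coefficients, among entropies and probabilities. This covers the usual expressions with auxiliary variables, as long as the number of letters and the cardinality bounds are computable from the instance.

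\subsection{Two known results}

The first is the joint source-channel bound of~\cite[Theorem~1]{per}, which is also a special case of~\cite[Theorem~1]{bunin}. We will apply it to blocks.

\begin{fact}
\label{fact:inner}
Let $\beta=1$, and generate $(Q,X)$ from $U$ by any conditional distribution. If $I(Q;U)<I(Q;Y,V)$, then $\Ck\ge I(Q;Y,V)-I(Q;Z)$.
\end{fact}

For the second, let $\cW$ be a finite set of words in the free group on a finite set $\Sigma$, and let $\cP$ be a family of subsets of $\cW$. A \emph{finite action} assigns to each generator a permutation of a common nonempty finite set. A point $x$ \emph{passes} if $\{w\in\cW:wx=x\}\in\cP$.

\begin{fact}
\label{fact:test}
From a Turing machine one can compute $\Sigma$, $\cW$, $\cP$ and a rational $\lambda>0$ with the following properties. If the machine halts, there is a finite action in which every point passes. If it does not halt, then in every finite action at least a fraction $\lambda$ of the points fail.
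\end{fact}

This follows from~\cite[Theorems~7.3 and~7.4]{bclv} and~\cite[Theorem~2.31]{bcv}; see also~\cite[Proposition~2]{xiao}. Here $\cP$ consists of the patterns accepted by every challenge of positive weight.

\section{Statement of Main Results}
\label{sec:results}

Fix a nested source with rational probabilities. From a Turing machine and an integer $q\ge q_0$, Section~\ref{sec:channel} computes an instance, a computable real $R_q$ and a rational $\gamma_q$. The threshold $q_0$ is computable from the machine, and $\gamma_q\to0$ as $q\to\infty$. Let $C_q$ be the secret-key capacity of this instance. The following bounds are proved in Sections~\ref{sec:ach} and~\ref{sec:conv}.

\begin{lemma}
\label{lem:lower}
If the machine halts, then $C_q\ge R_q-\gamma_q$ for every $q\ge q_0$.
\end{lemma}

\begin{lemma}
\label{lem:upper}
If the machine does not halt, then $\limsup_{q\to\infty}(C_q-R_q)<0$.
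\end{lemma}

\subsection{Uncomputability for a fixed source}

\begin{thm}
\label{thm:main}
For every fixed nested source with rational probabilities, $\Ck$ is not an upper semicomputable function of the channel and $\beta$. Moreover, for no constant $c$ does an algorithm approximate $\Ck$ to within $c$ bits on all instances.
\end{thm}

\begin{IEEEproof}
Suppose that upper bounds converging to $\Ck$ could be listed. Given a machine, list such bounds for all the $C_q$ in parallel, and stop when one is found to be strictly below $R_q-\gamma_q$. By the two lemmas, this search stops exactly when the machine does not halt. Running it alongside the machine would decide the halting problem.

Taking $j$ parallel copies of a channel and replacing $\beta$ by $j\beta$ multiplies $\Ck$ by $j$. An algorithm with error $c$ would therefore give one with error $c/j$ for every $j$.
\end{IEEEproof}

\subsection{Classification of sources}

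\begin{corol}
Suppose that the source has rational probabilities, and that either it has full support or $V$ is binary. Then $\Ck$ is computable if and only if $U$ and $V$ are independent or $V$ is a function of $U$. In these two cases $\Ck=\beta I(U;V)+C_{\mathrm s}$, where $C_{\mathrm s}$ is the secrecy capacity of the channel.
\end{corol}

\begin{IEEEproof}
Under either hypothesis, a source that is not nested falls into one of the two cases. In those cases the sender knows $\bV$ or can ignore the source, and adding a wiretap message gives the stated rate. Conversely, by Fano's inequality and the converse in~\cite{ck}, every code satisfies
\[
H(K)\le I(K;Y^n)-I(K;Z^n)+I(K,Y^n;\bV)+o(n)\le nC_{\mathrm s}+NI(U;V)+o(n).
\]
The single-letter expression for $C_{\mathrm s}$ is computable. Theorem~\ref{thm:main} covers the remaining sources.
\end{IEEEproof}

\subsection{Finite-letter formulas}

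\begin{corol}
For a fixed nested source with rational probabilities, no finite-letter formula equals $\Ck$ on all instances. In particular, for every $j$, the lower bound of~\cite{bunin} applied to blocks of $j$ channel uses is strictly below $\Ck$ on some instance.
\end{corol}

\begin{IEEEproof}
Evaluate the formula on finer and finer grids, relaxing the constraints and the objective by the modulus of continuity of entropy. This gives upper bounds, which converge to the maximum by compactness. Every finite-letter formula is thus upper semicomputable. The bound of~\cite{bunin} has explicit cardinality bounds, so it is such a formula.
\end{IEEEproof}

\subsection{Remarks}

\begin{enumerate}
\item The results also hold under strong secrecy. Our converse assumes only weak secrecy, and~\cite{bunin} proves Fact~\ref{fact:inner} under semantic security.

\item In the hard instances, the ratio of the receiver's channel capacity to the Slepian--Wolf rate $\beta H(U|V)$ tends to one. The difficulty appears when the channel falls just short of conveying the source.

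\item Both $\beta$ and the channel alphabets grow in the construction. We do not exhibit a single instance whose capacity is an uncomputable number, and we do not rule out expressions whose auxiliary variables have no computable cardinality bound.
\end{enumerate}

\section{Channel Construction}
\label{sec:channel}

\subsection{Labels and modes}

Take $\Sigma,\cW,\cP,\lambda$ from Fact~\ref{fact:test}. Enlarge $\cW$ so that it contains the identity $1$, the generators and all suffixes of its reduced words, and let $\cP$ ignore the new words. Put $m=|\cW|$, which we may assume is at least two, and $k=m^2$.

Call $(v,s)\in\cW\times\Sigma$ an \emph{edge} if $sv\in\cW$. It joins $v$ to $sv$, and every word of $\cW$ is connected to $1$ by edges. The elements of $[k]$ are \emph{colors}. A vector $(c_w)\in[k]^{\cW}$ is \emph{legal} if $\{w:c_w=c_1\}\in\cP$ and, for every edge $(v,s)$, the equality $c_v=c_1$ implies $c_{sv}=c_s$.

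A \emph{mode} assigns labels to some of the words. Each color \emph{admits} certain nonempty multisets of labels. The complete list follows. In items 2--5, each choice of the parameters gets its own new labels.

\begin{enumerate}
\item For each $w$, there is a mode $w\mapsto\alpha$, with the same label $\alpha$ for all $w$. No admitted multiset contains $\alpha$.
\item For each $w$, there is a mode $w\mapsto a$. Every color admits $\{a,a\}$.
\item For each color $j$ and each pair $w\ne w'$, there is a mode $(w\mapsto a,\ w'\mapsto a)$. Color $j$ admits $\{a\}$.
\item For each illegal vector $(c_w)$, there is a mode $(w\mapsto a_w)_{w\in\cW}$. Color $j$ admits every nonempty subset of $\{a_w:c_w=j\}$.
\item For each edge $(v,s)$, there are two modes, $(v\mapsto a,\ sv\mapsto b)$ and $(1\mapsto a',\ s\mapsto b')$. Every color admits $\{a,a'\}$, $\{b\}$, $\{b'\}$, $\{a,a',b\}$ and $\{a,a',b'\}$.
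\end{enumerate}

We take the labels to be distinct positive powers of $6m$. A multiset with multiplicities at most $m$ is then determined by its sum. Let $L$ be the largest label and put $\rho=2mL$. Choose a multiple $d$ of $\alpha$ so large that
\begin{equation}
\label{eq:d}
0<\frac{\rho+3}{d/\alpha-\rho-1}<\frac{\lambda}{m+1}.
\end{equation}
Set $D=md$ and $\varepsilon=1/D$. None of these numbers depends on $q$.

\subsection{Cells and checks}

One channel use contains $2k$ \emph{cells}: $k$ \emph{hubs}, one of each color, and $k$ \emph{probes}. Each cell has $D$ \emph{wires}, and each wire carries an element of the field $\mathbb F$ of size $2^q$. The wires of a probe form $m$ \emph{cables} of $d$ wires each, indexed by $\cW$.

A \emph{check} on a cell consists of a set $J$ of its wires and a \emph{length} $\ell$. There are four kinds.
\begin{itemize}
\item A \emph{pair check} on a probe uses two wires of one cable and has $\ell=1$.
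\item A \emph{mode check} on a probe is based on one mode. It uses any $a$ wires of cable $w$ whenever the mode assigns $w\mapsto a$, and no other wires. It has $\ell=|J|/2+1$.
\item A \emph{label check} on a hub uses any set $J$ whose size is the sum of a multiset admitted by the hub's color. It has $\ell=|J|/2$.
\item The \emph{full check} on a hub uses all its wires and has $\ell=D-\rho$.
\end{itemize}

\subsection{The channel}

From now on the channel input is a pair $(M,X)$, where $X$ lists the wire values and $M\in\{0,1\}^r$. The first $2kDq$ bits of $M$ are read as one \emph{mask} in $\mathbb F^D$ for each cell. The following choices are independent of each other, and independent across cells and channel uses.

With probability $\varepsilon$ a cell is \emph{sampled}, and one of its wires is selected uniformly. Let $\sigma$ be the set of selected wires, and let $S=(\sigma,X_\sigma)$.

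Each cell also draws a check $(J,\ell)$. A probe draws uniformly from its checks. A hub draws the full check with probability $1-\varepsilon$, and otherwise a uniform label check. The cell then draws a uniform matrix $\Phi\in\mathbb F^{\ell\times|J|}$ and a fair bit $\theta$. Let $E$ collect all checks, matrices and bits. For each unsampled cell $c$, put
\begin{equation}
B_c=\Phi X_J,\qquad A_c=B_c+\theta\cdot(\text{the first $\ell$ entries of the mask of $c$}).
\end{equation}
The channel outputs are
\begin{equation}
Y=(M,S),\qquad Z=(S,E,A).
\end{equation}
A uniform input conveys $C_0=r+2k\varepsilon q$ bits to the receiver.

It remains to choose $\beta$ and $r$. Put
\begin{equation}
\kappa=kD(1-\varepsilon/D)^2,\qquad
\beta=2^q\left\lceil\frac{2kD}{\min\{p_U(u_0),p_U(u_1)\}}\right\rceil,
\end{equation}
and compute an integer $r$ such that
\begin{equation}
\label{eq:r}
0<C_0-\beta H(U|V)+\kappa q-\kappa\delta<3.
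\end{equation}
The rows $P_{u_0}$ and $P_{u_1}$ overlap, so $H(U|V)>0$. Hence $r\ge2kDq$ for all $q$ beyond a computable $q_0$. Finally, define
\begin{equation}
R_q=r+\beta I(U;V)-\kappa\delta,\qquad \gamma_q=2kDq\,2^{-q}.
\end{equation}

In the sequel $M,X,S,E,A,B$ refer to a block of $n$ uses. Such a block has $\nu=kn$ hubs and $\nu$ probes. We write $\ell_{\mathrm{tot}}$ for the total length of the checks on its unsampled cells.

\section{Achievability: Coding Theorem}
\label{sec:ach}

We prove Lemma~\ref{lem:lower}. In this section $q$ is fixed.

\subsection{Wiring}

Take an action on a set $\Omega$ in which every point passes. Join $wx$ to $w'x$ whenever they differ, for $x\in\Omega$ and $w,w'\in\cW$. This graph has degree less than $k$, so it has a proper coloring by $[k]$. Replace $\Omega$ by $k$ copies with cyclically shifted colors, which makes all colors equally frequent. By taking further copies we get $|\Omega|=\nu=kn$ with $n$ arbitrarily large. The points $wx$ and $w'x$ have the same color exactly when they coincide. The color vector of $(wx)_{w\in\cW}$ is therefore legal for every $x$.

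Identify the hubs with $\Omega$, respecting colors, and identify the probes with $\Omega$ in any way. Split the wires of each hub into $m$ groups of size $d$, indexed by $\cW$. Match cable $w$ of probe $x$ with group $w$ of hub $wx$. This gives $\nu D$ \emph{links}, each made of one probe wire and one hub wire. A link is \emph{unsampled} if neither of its wires is in $\sigma$. The expected number of unsampled links is $\kappa n$.

\begin{lemma}
\label{lem:hall}
Fix $\sigma$ and the checks, and choose any set of unsampled cells. The total length of their checks is at most the number of unsampled links that these checks meet.
\end{lemma}

\begin{IEEEproof}
Let each chosen probe $x$ with a mode check send the label of each labeled cable $w$ to hub $wx$. Call a hub \emph{bad} if it receives a nonempty multiset that its color does not admit.

Every such probe sends a label to a bad hub. For item 1 this is immediate. For item 2, only one $w$-cable enters a hub, so the label arrives only once. For item 3, either one of the two hubs has the wrong color, or they coincide and the label arrives twice. For item 4, some hub has the wrong color, since the true color vector is legal. For the first mode of item 5, either hub $vx$ is bad, or probe $vx$ is chosen with the second mode. In the latter case hub $svx$ receives both $b$ and $b'$ and is bad. The second mode is symmetric. Each hub meets at most $m$ probes, so the number of chosen mode checks is at most $m$ times the number of bad hubs.

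Now consider one hub. Let $\ell$ be the length of its check if the hub is chosen, and $0$ otherwise. Let $t$ be the number of its links met by the chosen probes, and let $y$ be the sum of the labels it receives. Then $y\le t\le y+2m$ and $t\le mL$. Let $g$ be the number of its unsampled links met by any chosen check. We claim that
\begin{equation}
\label{eq:hub}
g\ge \ell+t/2+m\cdot\mathbf 1\{\text{the hub is bad}\}.
\end{equation}

If the hub is not chosen, then $g\ge\max(t-1,0)$. This suffices, since $t\ne1$ and a bad hub has $t\ge6m$.

If the hub is chosen, it is unsampled. Then $g\ge t$, and at most $m$ of its links are sampled. For the full check, $g\ge D-m\ge\ell+t/2+m$ by the choice of $\rho$. For a label check of size $z\le y$, we have $g\ge t\ge z/2+t/2+(y-z)/2$, and $y-z\ge6m$ if the hub is bad. For a label check of size $z>y$, we have $z-t\ge4m$, so $g\ge z-m\ge z/2+t/2+m$.

This proves~\eqref{eq:hub}. Summing it over the hubs proves the lemma, because a pair check has length $|J|/2$ and a mode check has length $|J|/2+1$.
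\end{IEEEproof}

\subsection{Encoding}

The sender draws a uniform \emph{pad} $\Pi\in\mathbb F^{\nu D}$, with one entry for each link, independently of $\bU$. Let $\mathcal G$ be the event that $\bU$ contains each of $u_0$ and $u_1$ at least $\nu D2^q$ times. By the choice of $\beta$, its probability tends to one as $n\to\infty$.

On $\mathcal G$, the sender picks disjoint tuples of source positions, one for each link, with entries indexed by $\mathbb F$. She picks them uniformly, subject to the condition that the $j$th tuple shows $u_1$ at index $\Pi_j$ and $u_0$ at every other index. Let $T$ consist of these tuples and the values of $\bU$ outside them. Off $\mathcal G$, let $T=\bU$.

Given $T$ on $\mathcal G$, all values of $\Pi$ correspond to source sequences of the same type. These sequences have the same probability and allow the same number of choices of tuples. Hence $\Pi$ is independent of $T$.

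Let $X^0$ and $M$ be uniform and independent of everything else. On each wire, the sender transmits the entry of $X^0$ plus the pad entry of that wire's link. We apply Fact~\ref{fact:inner} to the whole block, with $Q=(T,X^0,M)$.

\subsection{Rate Analysis}

The input is uniform and independent of $\bU$. Given $Q$, the output $Y$ reveals exactly the pad entries of the sampled links. Thus
\begin{align}
I(Q;\bU)&=NH(U)-\Pr(\mathcal G)\,\nu Dq,\\
I(Q;Y)&=nC_0-(\nu D-\kappa n)q.
\end{align}
Given $(Q,Y)$, the only thing unknown about $\bU$ is the location of $u_1$ in the tuples of the unsampled links. Compare the law of $\bV$ with the law obtained by filling these tuples with $u_0$. Each tuple contributes a divergence $\delta$, so $I(\bU;\bV|Q,Y)\le\kappa n\delta$. Since $Y$ is independent of $\bV$,
\begin{equation}
\label{eq:bob}
I(Q;Y,\bV)=I(Q;Y)+I(Q,Y;\bV)\ge I(Q;Y)+NI(U;V)-\kappa n\delta.
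\end{equation}
It follows that
\[
I(Q;Y,\bV)-I(Q;\bU)\ge n\big(C_0-\beta H(U|V)+\kappa q-\kappa\delta\big)-o(n).
\]
By~\eqref{eq:r}, this is positive for large $n$.

\subsection{Secrecy Analysis}

Given $(Q,S,E)$, the vector $A$ is an affine function of the unsampled pad entries, which are uniform. By Lemma~\ref{lem:hall} and Hall's theorem, the rows of its matrix can be matched to distinct unsampled links met by their checks. The matched columns form a square matrix. Its diagonal entries are uniform, and independent of each other and of the other entries.

Go through the indices in order, and keep an index if the principal submatrix on the kept indices remains nonsingular. Each index is rejected with probability $2^{-q}$. Since $\ell_{\mathrm{tot}}\le2\nu D$, we obtain
\[
I(Q;A|S,E)\le q\,\Ex[\ell_{\mathrm{tot}}-\text{rank}]\le n\gamma_q.
\]
Also $I(Q;S,E)=I(Q;Y)-nr$. Together with~\eqref{eq:bob}, this gives
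\[
I(Q;Y,\bV)-I(Q;Z)\ge n(R_q-\gamma_q).
\]
Fact~\ref{fact:inner} now yields Lemma~\ref{lem:lower}.

\section{Proof of the Upper Bound (Lemma~\ref{lem:upper})}
\label{sec:conv}

Suppose that $C_q\ge R_q-o(1)$ along a sequence $q\to\infty$. We will construct a finite action in which less than a fraction $\lambda$ of the points fail. By Fact~\ref{fact:test}, the machine must then halt.

For each $q$ choose a block length $n=n(q)$ and a code with
\[
H(K)\ge nR_q-o(n),\qquad I(K;Z)=o(n),\qquad H(K|Y,\bV)=o(n).
\]
In this section all asymptotic notation refers to $q\to\infty$. Implied constants do not depend on $q$, and we pass to subsequences when convenient. A quantity is \emph{negligible} if it is $o(nq)$. All entropies are conditioned on $E$, which is independent of the source, the sender's variables and $\sigma$.

\subsection{Consequences of near-optimality}

Put $\Theta=(K,M)$. Secrecy and decodability give
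\begin{align*}
H(K)&\le H(\Theta|S)-I(\Theta;A|S)+o(n)\\
&\le H(M|S)+I(\Theta,S;\bV)-I(\Theta;A|S)+o(n).
\end{align*}
The Markov chain $(\Theta,S)\to\bU\to\bV$ gives $I(\Theta,S;\bV)=NI(U;V)-I(\bU;\bV|\Theta,S)$. Therefore
\begin{equation}
\label{eq:one}
[nr-H(M|S)]+I(\Theta;A|S)+I(\bU;\bV|\Theta,S)\le\kappa\delta n+o(n).
\end{equation}
All three terms on the left are nonnegative. Next, since $H(\sigma)=O(n)$,
\[
I(\Theta,S;\bU|\bV)\le I(M,S;\bU|\bV)+o(n)\le nC_0-H(S|\bU)+O(n).
\]
By~\eqref{eq:r}, this says that
\begin{equation}
\label{eq:two}
H(\bU|\Theta,\bV,S)\ge\kappa nq+H(S|\bU)-O(n).
\end{equation}

\begin{lemma}
\label{lem:checks}
$H(B|\Theta,\bV,S)\ge q\,\Ex\ell_{\mathrm{tot}}-O(n)$.
\end{lemma}

\begin{IEEEproof}
Draw a second, independent set of bits $\theta'$, let $A'$ be the corresponding output, and condition on both sets of bits. By~\eqref{eq:one}, $H(M|S,A')\ge nr-O(n)$.

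Let $\cD$ be the set of unsampled cells with $\theta\ne\theta'$, and let $\cD^c$ be the set of other unsampled cells. On $\cD$, the difference $A-A'$ consists of mask entries. On $\cD^c$ it is zero. Hence
\[
H(A_\cD|S,A_{\cD^c})\ge H(A_\cD|S,A')\ge\tfrac q2\,\Ex\ell_{\mathrm{tot}}-O(n).
\]
Complementing $\theta'$ exchanges $\cD$ and $\cD^c$ and leaves $A$ unchanged. The same bound therefore holds with the two sets exchanged, and adding the two bounds gives $H(A|S)\ge q\,\Ex\ell_{\mathrm{tot}}-O(n)$.

Finally, $H(B|\Theta,S)=H(A|S)-I(\Theta;A|S)$ and $I(B;\bV|\Theta,S)\le I(\bU;\bV|\Theta,S)$. Both information terms are $O(n)$ by~\eqref{eq:one}.
\end{IEEEproof}

\subsection{Atoms}

For a distribution $p$ on the alphabet of $U$, let $I(p)$ be the mutual information across $p_{V|U}$, and let $\err(p)=1-\max_up(u)$. We have $I(p)=\sum_up(u)\KL\big(P_u\|\sum_{u'}p(u')P_{u'}\big)$, and divergence is lower semicontinuous. Thus
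\begin{equation}
\label{eq:mgl}
\liminf_{\err(p)\downarrow0}\frac{I(p)}{\err(p)}\ge\delta.
\end{equation}
The rows are distinct, so $I(p)>0$ unless $p$ is a point mass. By compactness, $I(p)\ge c_0\,\err(p)$ for all $p$ and some $c_0>0$. For $W=\Theta$ and for $W=(\Theta,S)$, the chain rule gives
\begin{equation}
\label{eq:chain}
I(\bU;\bV|W)=\sum_{i=1}^N\Ex I(p_i),
\end{equation}
where $p_i$ is the conditional law of $U_i$ given $(W,V^{i-1})$.

First take $W=\Theta$, and let $\bar U_i$ be a most likely value under $p_i$. The \emph{atoms} are the elements of
\[
\cA=\{(i,U_i):U_i\ne\bar U_i\}.
\]
Since $I(\bU;\bV|\Theta)\le I(\bU;\bV|\Theta,S)+H(S)=O(nq)$, we have $\Ex|\cA|=O(nq)$.

From here on, \emph{all entropies are also conditioned on} $(\Theta,\bV)$. Then $\cA$ and $\bU$ determine each other. Write $W\preceq W'$ if $H(W|W')$ is negligible, and $W\approx W'$ if this holds in both directions.

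We use two counting bounds repeatedly. A random subset of mean size $x$, inside a known set of mean size $y$, has conditional entropy at most $x\log(ey/x)$, by subadditivity and concavity. Since $N=O(n2^q)$, a random set $\cB$ of position--value pairs with $\Ex|\cB|=O(n)$ satisfies
\begin{gather}
H(\cB)\le q\,\Ex|\cB|+O(n),\label{eq:c1}\\
\cB\preceq\cB'\quad\text{whenever }\cB\subseteq\cB'\text{ and }\Ex|\cB'|=O(nq).\label{eq:c2}
\end{gather}
Likewise, any random set of wires or cells has negligible entropy, however it is chosen. For a set $J$ of wires, $X_J$ will denote the values together with $J$ itself.

Now take $W=(\Theta,S)$ in~\eqref{eq:chain}. Let $\hat U_i$ be a most likely value under $p_i$ if $\err(p_i)\le q^{-1/2}$, and let $\hat U_i=U_i$ otherwise. By~\eqref{eq:one}, the second case occurs at $O(n\sqrt q)$ positions on average, so $\hat\bU\preceq S$. By~\eqref{eq:one} and~\eqref{eq:mgl}, the mean number of errors in $\hat\bU$ is at most $\kappa n+o(n)$.

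Let $\cE(\sigma)$ be the set of atoms at which $\hat\bU$ is wrong, and let $\cK(\sigma)=\cA\setminus\cE(\sigma)$. The set $\cK(\sigma)$ is obtained from $\{(i,\hat U_i):\hat U_i\ne\bar U_i\}$ by deleting the errors. Hence $\cK(\sigma)\preceq S$ by~\eqref{eq:c2}. Using~\eqref{eq:c1} and~\eqref{eq:two}, we get
\begin{align*}
\kappa nq+o(nq)&\ge q\,\Ex|\cE(\sigma)|+O(n)\ge H(\bU|\cK(\sigma))\\
&=I(\bU;S|\cK(\sigma))+H(\bU|\cK(\sigma),S)\\
&\ge H(S|\cK(\sigma))-H(S|\bU)+H(\bU|S)-o(nq)\\
&\ge H(S|\cK(\sigma))+\kappa nq-o(nq).
\end{align*}
Consequently
\begin{equation}
\label{eq:equiv}
X_\sigma\approx\cK(\sigma),\qquad H(\bU|\cK(\sigma))=q\,\Ex|\cE(\sigma)|+o(nq)=\kappa nq+o(nq).
\end{equation}

Let $\mu$ be the law of $\sigma$. It is a product over the cells, each of which is either \emph{empty} or selects one wire. A \emph{sample} is any random set of wires with law $\mu$ that is independent of $\omega=(\bU,\bV,\Theta,X,E)$. The set $\cE(\sigma)$ is a function of $\sigma$ and $(\bU,\bV,\Theta,X)$, so~\eqref{eq:equiv} holds for every sample.

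We next isolate the atoms that matter and show that they behave like independent symbols.

\begin{lemma}
\label{lem:free}
There is a random set $\cF\subseteq\cA$, built from $(\bU,\bV,\Theta,X)$ and independent randomness, with $\Ex|\cF|\le\nu(D+1)+o(n)$ and the following properties. Include $\cF$ in $\omega$ and put $\cR=\cA\setminus\cF$. Then $\cR\preceq X_\sigma$ for every sample $\sigma$. When all entropies are further conditioned on $\cR$:
\begin{enumerate}
\item[(a)] $H(\cB|\cB')=q\,\Ex|\cB\setminus\cB'|+o(nq)$ for all random subsets $\cB,\cB'$ of $\cF$;
\item[(b)] $X_\sigma\approx\cF\setminus\cE(\sigma)$ for every sample $\sigma$;
\item[(c)] the sets $G_f=\{\sigma:f\in\cE(\sigma)\}$, which depend on $\omega$, satisfy
\[
\lim_{\eta\downarrow0}\limsup_{q\to\infty}\frac1n\,\Ex\,\big|\{f\in\cF:\mu(G_f)\le\eta\}\big|=0.
\]
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
Call a set $\cB\subseteq\cA$ of mean size $O(n)$ \emph{free} if $H(\bU|\cA\setminus\cB)\ge q\,\Ex|\cB|-o(nq)$. Each $\cE(\sigma)$ is free by~\eqref{eq:equiv}. A subset $\cB'$ of a free set $\cB$ is free, by~\eqref{eq:c1} and the inequality
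\[
H(\bU|\cA\setminus\cB)\le H(\cB\setminus\cB')+H(\bU|\cA\setminus\cB').
\]
The union of two disjoint free sets $\cB_1,\cB_2$ is also free. Indeed, let $\cB_0$ be the rest of $\cA$. By~\eqref{eq:c2}, up to negligible terms,
\begin{align*}
H(\bU|\cB_0)=H(\cB_1,\cB_2|\cB_0)&\ge H(\cB_1|\cB_0,\cB_2)+H(\cB_2|\cB_0,\cB_1)\\
&\ge H(\bU|\cA\setminus\cB_1)+H(\bU|\cA\setminus\cB_2).
\end{align*}

For independent samples $\sigma_1,\sigma_2,\ldots$, the set $\cF_j=\bigcup_{i\le j}\cE(\sigma_i)$ is therefore free for every fixed $j$. By~\eqref{eq:equiv}, $H(\bU)\le H(X_\sigma)+\kappa nq+o(nq)$. So
\[
\Ex|\cF_j|\le\kappa n+2\varepsilon\nu+o(n)\le\nu(D+1)+o(n).
\]
Along a subsequence, $\Ex|\cF_j|/n$ has a limit $x_j$ for each $j$, and $x_j$ increases to a finite $x_\infty$. Take $\cF=\cF_{j(q)}$, where $j(q)\to\infty$ so slowly that $\cF$ is free and $\Ex|\cF|/n\to x_\infty$.

The increments of $\Ex|\cF_j|$ are nonincreasing in $j$. A new sample thus satisfies
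\begin{equation}
\label{eq:sat}
\Ex|\cE(\sigma)\setminus\cF|\le\Ex|\cF|/j(q)=o(n).
\end{equation}
The set $\cR$ arises from $\cK(\sigma)$ by deleting $O(n)$ atoms and adding $o(n)$ atoms, on average. Hence $\cR\preceq\cK(\sigma)\preceq X_\sigma$. Given $\cR$, we have $\cK(\sigma)\approx\cF\setminus\cE(\sigma)$, which proves (b).

Given $\cR$, freeness says that $H(\cF)\ge q\,\Ex|\cF|-o(nq)$. Applying~\eqref{eq:c1} to $\cB$ and to $\cF\setminus\cB$ gives $H(\cB)=q\,\Ex|\cB|+o(nq)$. Since $(\cB,\cB')\approx\cB\cup\cB'$, property (a) follows.

For (c), let $\cF_i'$ be formed from $i$ new samples. By~\eqref{eq:sat},
\[
\Ex\sum_{f\in\cF}(1-\mu(G_f))^i=\Ex|\cF\cup\cF'_i|-\Ex|\cF'_i|=(x_\infty-x_i)n+o(n).
\]
For $i\ge2$, each atom with $\mu(G_f)\le1/i$ contributes at least $1/4$ to the sum. Letting $i\to\infty$ proves (c).
\end{IEEEproof}

We condition on $\cR$ from now on. Since $\cR\preceq S$, Lemma~\ref{lem:checks} becomes
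\begin{equation}
\label{eq:checks}
H(B|S)\ge q\,\Ex\ell_{\mathrm{tot}}-o(nq).
\end{equation}

\subsection{Each wire carries at most one atom}

So far we know that a whole sample is equivalent to a set of atoms. The next lemma shows that this equivalence holds wire by wire.

\begin{lemma}
\label{lem:local}
Each wire $a$ can be assigned a set $\Gamma(a)\subseteq\cF$, depending only on $(\bU,\bV,\Theta,X,\cF)$, so that the following hold with $\Gamma(J)=\bigcup_{a\in J}\Gamma(a)$.
\begin{enumerate}
\item[(i)] $\Gamma(\sigma)\approx X_\sigma$ for every sample $\sigma$.
\item[(ii)] $X_J\preceq\Gamma(J)$ for every random set $J$ of wires.
\item[(iii)] The mean number of wires with $|\Gamma(a)|\ge2$ is $o(n)$.
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
\emph{Construction and (i).} Let $\sigma,\sigma',\sigma''$ be samples with $\sigma''\subseteq\sigma\cup\sigma'$. Then $X_{\sigma''}\preceq(X_\sigma,X_{\sigma'})$. By (a) and (b) of Lemma~\ref{lem:free},
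\begin{equation}
\label{eq:closure}
\Ex\sum_{f\in\cF}\Pr(\sigma\in G_f,\ \sigma'\in G_f,\ \sigma''\notin G_f\mid\omega)=o(n).
\end{equation}
We use this with $\sigma,\sigma'$ independent and with two choices of $\sigma''$.

First let $\sigma''$ copy each cell from $\sigma$ or $\sigma'$ according to a fair coin. Let $\tilde G_f$ be a set that is a product over the cells and is closest to $G_f$ in $\mu$-measure. Lemma~\ref{lem:product} in the Appendix applies to the atoms with $\mu(G_f)\ge\eta$. For the other atoms the empty set is within $\eta$. Since $\eta$ is arbitrary,
\begin{equation}
\label{eq:prod}
\Ex\sum_{f\in\cF}\mu(G_f\triangle\tilde G_f)=o(n).
\end{equation}
Thus~\eqref{eq:closure} and Lemma~\ref{lem:free}(c) also hold with $\tilde G_f$ in place of $G_f$.

For the second choice, consider a cell in which $\sigma$ or $\sigma'$ selects a wire. With probability $1/(2-\varepsilon)$, let $\sigma''$ select that wire, preferring the one from $\sigma$. In all other cases leave the cell empty. This $\sigma''$ has law $\mu$. If some factor of $\tilde G_f$ excludes the empty state, the corresponding probability in~\eqref{eq:closure} is at least $\mu(\tilde G_f)^2/3$. By (c), there are $o(n)$ such atoms on average. We discard them.

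Put a remaining atom $f$ in $\Gamma(a)$ if the factor of $\tilde G_f$ at the cell of $a$ excludes $a$. Then $f\in\Gamma(\sigma)$ exactly when $\sigma\notin\tilde G_f$. By~\eqref{eq:prod}, $\Gamma(\sigma)$ and $\cF\setminus\cE(\sigma)$ differ in $o(n)$ atoms on average. This proves (i).

The \emph{cells of $f$} are the cells with a wire $a$ such that $f\in\Gamma(a)$. Let $\deg f$ be their number. Since $\mu(\tilde G_f)\le(1-\varepsilon/D)^{\deg f}$, property (c) gives
\begin{equation}
\label{eq:deg}
\lim_{\Delta\to\infty}\limsup_{q\to\infty}\frac1n\,\Ex\,\big|\{f:\deg f>\Delta\}\big|=0.
\end{equation}

\emph{Proof of (ii).} For $\cB,\cB'\subseteq\cF$, property (a) shows that $I(\cB;\cB'|\cB\cap\cB')$ is negligible. Apply the inequality $H(W)\le H(W|\cB)+H(W|\cB')+I(\cB;\cB')$ conditionally on $\cB\cap\cB'$. It gives
\begin{equation}
\label{eq:meet}
W\preceq\cB\ \text{ and }\ W\preceq\cB'\quad\Longrightarrow\quad W\preceq\cB\cap\cB'.
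\end{equation}

Draw a sample $\tau$ independently of $(\omega,J)$. Then draw $\tau_1,\ldots,\tau_j$ conditionally independently from $\mu$, subject to $\tau_i\cap J=\tau\cap J$. Each $\tau_i$ by itself is a sample, so $X_{\tau\cap J}\preceq X_{\tau_i}\preceq\Gamma(\tau_i)$. By~\eqref{eq:meet},
\[
X_{\tau\cap J}\preceq\bigcap_{i\le j}\Gamma(\tau_i).
\]
In $\tau_i$, each cell either is fixed at a wire of $J$ or is empty with conditional probability at least $1-\varepsilon$. An atom $f\notin\Gamma(J)$ therefore lies in the intersection with probability at most $(1-(1-\varepsilon)^{\deg f})^j$. Let $j\to\infty$ after $q\to\infty$, and use~\eqref{eq:deg} and (a). This gives $X_{\tau\cap J}\preceq\Gamma(J)$.

Finally, $h$ independent choices of $\tau$ cover all of $J$ except an expected fraction $(1-\varepsilon/D)^h$. Each uncovered wire has at most $q$ bits of entropy. Letting $h\to\infty$ proves (ii).

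\emph{Proof of (iii).} Fix $\Delta$. Let $J_\Delta$ be the set of wires $a$ such that $\Gamma(a)$ contains two atoms of degree at most $\Delta$. For each such wire choose two of these atoms, and let $\mathcal N(a)$ be the set of their cells. Draw an arc from $a$ to every other wire of $J_\Delta$ whose cell is in $\mathcal N(a)$. Out-degrees are at most $2\Delta D$, so there is a set $J'\subseteq J_\Delta$ that contains no arc and has $|J'|\ge|J_\Delta|/(4\Delta D+1)$. Its wires lie in different cells, and their chosen atoms are all different.

Modify a sample $\tau$ as follows. Consider each $a\in J'$ for which all cells of $\mathcal N(a)$, other than the cell of $a$, are empty. If $\tau$ selects $a$, empty that cell. If that cell is empty, select $a$ with probability $\varepsilon/(D(1-\varepsilon))$. This step preserves the law of the cell, and the condition for applying it involves only unmodified cells. The result $\tau'$ is therefore a sample.

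Let $\zeta$ be the mean number of newly selected wires. Then $\zeta\ge(\varepsilon/D)(1-\varepsilon)^{2\Delta}\,\Ex|J'|$. Each new wire contributes two atoms to $\Gamma(\tau')\setminus\Gamma(\tau)$. By (a) and (i),
\[
2q\zeta-o(nq)\le H(X_{\tau'}|X_\tau)\le q\zeta+O(n).
\]
Hence $\zeta=o(n)$, and so $\Ex|J_\Delta|=o(n)$.

The last estimate remains true if $\Delta\to\infty$ slowly enough with $q$. Remove the atoms of degree greater than $\Delta$ from all the sets $\Gamma(a)$. By~\eqref{eq:deg} there are $o(n)$ of them on average, so (i) and (ii) are unaffected. This proves (iii).
\end{IEEEproof}

\subsection{Recovering a finite action}

A \emph{trap} is a set of at most $m+3$ cells, each assigned either one of its checks or one of its wires, such that
\begin{equation}
\label{eq:trap}
\text{total length of the checks}>\big|\Gamma(\text{wires of the checks})\setminus\Gamma(\text{assigned wires})\big|.
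\end{equation}
The trap is \emph{active} if the channel selects the assigned wires, and the other cells of the trap are unsampled and draw the assigned checks. The map $\Gamma$ is independent of these choices. Each trap is thus active with probability at least a constant $p_0>0$.

Using only $\Gamma$, choose a maximal family of traps on disjoint sets of cells. Let $J$ be the set of wires in the checks of the active ones. By Lemma~\ref{lem:local}, the values of these checks are determined, up to negligible entropy, by $S$ and $\Gamma(J)\setminus\Gamma(\sigma)$. By~\eqref{eq:c1} and~\eqref{eq:trap},
\[
H(B|S)\le q\,\Ex[\ell_{\mathrm{tot}}-\text{number of active traps}]+o(nq).
\]
Comparing with~\eqref{eq:checks}, we see that the family has mean size $o(n)$.

Delete the cells of this family, and also every cell that has a wire with two or more atoms. On average $o(n)$ cells are deleted. The remaining cells contain no trap, and each of their wires carries at most one atom. We now work with the remaining cells only.

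The hubs carry almost all of the atoms. Indeed, the full checks on the unsampled hubs have mean total length at least
\[
\nu(1-\varepsilon)^2(D-\rho)-o(n)\ge\nu(D-\rho-2)-o(n).
\]
By~\eqref{eq:checks}, the entropy of their values is at least $q$ times this number, up to a negligible term. By Lemma~\ref{lem:local}(ii) and~\eqref{eq:c1}, the hubs carry on average at least $\nu(D-\rho-2)-o(n)$ atoms. Since $\Ex|\cF|\le\nu(D+1)+o(n)$,
\begin{equation}
\label{eq:spare}
\Ex\,\big|\{f\in\cF:f\text{ is on no remaining hub}\}\big|\le\nu(\rho+3)+o(n).
\end{equation}

Now consider a cable of a remaining probe. Any $\alpha$ of its wires carry more than $\alpha/2$ different atoms, since otherwise the mode of item 1 gives a trap. So each atom occupies fewer than $\alpha$ of its wires, and fewer than $\alpha$ of its wires carry no atom. The cable therefore carries at least $d/\alpha-1$ different atoms.

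Call one of these atoms \emph{shared} if another remaining cell carries it. Two different shared atoms cannot appear in two different other cells, because a pair check and one wire from each of those cells would form a trap. If the cable has at least $\rho$ shared atoms, they therefore all lie in a single other cell. That cell cannot be a probe. If it were, one of its cables would carry $\alpha$ of these atoms, and two checks of item 1, with total length $\alpha+2$, would form a trap. So that cell is a hub.

Call a remaining probe $i$ \emph{regular} if each of its cables $w$ has at least $\rho$ shared atoms, and denote the corresponding hub by $\pi_w(i)$. Every other remaining probe has at least $d/\alpha-\rho-1$ atoms that belong to no other remaining cell. By~\eqref{eq:spare} and~\eqref{eq:d}, for large $q$ there is a realization in which fewer than $\lambda\nu/(m+1)$ probes are deleted or not regular. Fix this realization.

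Suppose that one or two regular probes are given modes and send their labels along the maps $\pi_w$. We claim that some hub receives a nonempty multiset that it does not admit. Suppose otherwise. For each labeled cable, choose as many shared atoms as its label, with all chosen atoms different. This is possible because the labels sum to some $y\le\rho$. The wires carrying these atoms support mode checks on the probes and label checks on the hubs. These checks involve at most $m+3$ cells and $y$ atoms, and their total length is at least $y/2+1+y/2$. They form a trap, which proves the claim.

Applying the claim to items 2--5 gives the following statements for regular probes $i,i'$.
\begin{itemize}
\item Item 2: if $i\ne i'$, then $\pi_w(i)\ne\pi_w(i')$.
\item Item 3: if $\pi_w(i)$ and $\pi_{w'}(i)$ have the same color, they are equal.
\item Item 4: the color vector of $(\pi_w(i))_{w\in\cW}$ is legal.
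\item Item 5: if $(v,s)$ is an edge, $i\ne i'$ and $\pi_v(i)=\pi_1(i')$, then $\pi_{sv}(i)=\pi_s(i')$.
\end{itemize}
The last statement also holds for $i=i'$, by legality and the second statement.

Extend each $\pi_w$ to a bijection from all $\nu$ probes to all $\nu$ hubs. Let a generator $s$ act on the hubs by $\pi_s\pi_1^{-1}$. Suppose that $i$ and all the probes $\pi_1^{-1}\pi_v(i)$, $v\in\cW$, are regular. This excludes fewer than $\lambda\nu$ probes $i$. For every edge $(v,s)$ we then have $\pi_{sv}(i)=s\,\pi_v(i)$. Since the edges connect $\cW$,
\[
\pi_w(i)=w\,\pi_1(i)\qquad\text{for all }w\in\cW.
\]
The words of $\cW$ that fix $\pi_1(i)$ are thus exactly those for which $\pi_w(i)$ has the color of $\pi_1(i)$. By legality, the point $\pi_1(i)$ passes.

Less than a fraction $\lambda$ of the points of this action fail, so the machine halts. This proves Lemma~\ref{lem:upper}.

\section{Conclusions}
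\label{sec:concl}

A source with a one-way link and a wiretap channel each have a single-letter key capacity. We have shown that their combination has an uncomputable capacity, as a function of the channel and the bandwidth expansion factor, for every fixed nested source with rational probabilities. This includes every rational correlated source of full support. For these sources, a finite-letter capacity theorem must restrict the instances, as the orderings in~\cite{kdw,per,bps} do. Making the source binary, symmetric or weakly correlated does not help.

The argument needs errors that the receiver can never identify with certainty from his own observation. It does not cover sources whose distinct rows have pairwise incomparable supports, such as erasure sources, and it does not cover Gaussian sources. We also leave open whether the capacity is uncomputable when both the source and $\beta$ are fixed.

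\appendices
\section{Product Set Lemma}

\begin{lemma}
\label{lem:product}
Let $\mu_0$ be a distribution of full support on a finite set, and let $\mu=\mu_0^{\otimes j}$. Draw $\sigma,\sigma'$ independently from $\mu$, and let $\sigma''$ copy each coordinate from one of them according to a fair coin. For all $\eta,\xi>0$ there is $t>0$, independent of $j$, with the following property. If $\mu(G)\ge\eta$ and $\Pr(\sigma\in G,\ \sigma'\in G,\ \sigma''\notin G)\le t$, then $\mu(G\triangle\tilde G)\le\xi$ for some product set $\tilde G$.
\end{lemma}

\begin{IEEEproof}
Let $\sigma'''$ consist of the coordinates that $\sigma''$ did not copy. For a real unit vector $\psi\in L^2(\mu)$, the quantity
\[
\Ex[\psi(\sigma)\psi(\sigma')\psi(\sigma'')\psi(\sigma''')]
\]
is the acceptance probability of the product test. By~\cite[Theorem~1]{hm}, if it is at least $1-x$, then $|\langle\psi,\phi\rangle|^2\ge1-O(x)$ for some product $\phi=\prod_i\phi_i$ of unit vectors. The implied constant is absolute.

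For $\psi=\mathbf 1_G/\sqrt{\mu(G)}$, the acceptance probability is at least $1-2t/\eta^2$. Replacing $\phi_i$ by $|\phi_i|$ does not decrease the inner product. We may thus assume that $\phi_i\ge0$ and that $\|\psi-\phi\|_2\to0$ as $t\to0$, uniformly in $j$.

For a nonnegative unit vector $g$, put
\[
\Psi(g)=\ln\frac{\Ex g}{(\Ex g^{3/2})^2}.
\]
This is nonnegative by the Cauchy--Schwarz inequality, it is additive over products, and it vanishes at $\psi$. Since $\mu(G)\ge\eta$, it follows that $\sum_i\Psi(\phi_i)\to0$ as $t\to0$.

For a single factor $g=\phi_i$ and independent $x,x'\sim\mu_0$, we have $\Ex g\le1$, and so
\[
\Psi(g)\ge\Ex g-(\Ex g^{3/2})^2=\tfrac12\,\Ex\Big[g(x)g(x')\big(\sqrt{g(x)}-\sqrt{g(x')}\big)^2\Big].
\]
The maximum $g^*$ of $g$ lies between $1$ and a constant that depends on $\mu_0$. Taking $x'$ to be a maximizer gives $g(x)\big(\sqrt{g^*}-\sqrt{g(x)}\big)^2=O(\Psi(g))$ for every $x$. With $G_i=\{x:g(x)\ge g^*/2\}$, this yields $\|g-g^*\mathbf 1_{G_i}\|_2^2=O(\Psi(g))$. The normalized indicator $\chi_i$ of $G_i$ therefore satisfies $\langle\phi_i,\chi_i\rangle^2\ge1-O(\Psi(\phi_i))$.

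Multiplying over $i$ gives $\langle\phi,\prod_i\chi_i\rangle\to1$. For $\tilde G=\prod_iG_i$, we conclude that
\[
\frac{\mu(G\cap\tilde G)}{\sqrt{\mu(G)\mu(\tilde G)}}=\Big\langle\psi,\prod_i\chi_i\Big\rangle\to1.
\]
Hence $\mu(G\triangle\tilde G)\to0$ as $t\to0$, uniformly in $j$.
\end{IEEEproof}

\begin{thebibliography}{99}

\bibitem{ac} R.~Ahlswede and I.~Csisz\'ar, ``Common randomness in information theory and cryptography, Part I: Secret sharing,'' \emph{IEEE Trans. Inf. Theory}, vol.~39, 1993.

\bibitem{bps} G.~Bassi, P.~Piantanida, and S.~Shamai, ``Secret key generation over noisy channels with correlated sources,'' arXiv:1609.08330.

\bibitem{bclv} L.~Bowen, M.~Chapman, A.~Lubotzky, and T.~Vidick, ``The Aldous--Lyons conjecture I: Subgroup tests,'' arXiv:2408.00110.

\bibitem{bcv} L.~Bowen, M.~Chapman, and T.~Vidick, ``The Aldous--Lyons conjecture II: Undecidability,'' arXiv:2501.00173.

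\bibitem{bunin} A.~Bunin, Z.~Goldfeld, H.~H. Permuter, S.~Shamai, P.~Cuff, and P.~Piantanida, ``Key and message semantic-security over state-dependent channels,'' arXiv:1708.04283.

\bibitem{ck} I.~Csisz\'ar and J.~K\"orner, ``Broadcast channels with confidential messages,'' \emph{IEEE Trans. Inf. Theory}, vol.~24, 1978.

\bibitem{cn} I.~Csisz\'ar and P.~Narayan, ``Common randomness and secret key generation with a helper,'' \emph{IEEE Trans. Inf. Theory}, vol.~46, 2000.

\bibitem{epg} D.~Elkouss and D.~P\'erez-Garc\'ia, ``Memory effects can make the transmission capability of a communication channel uncomputable,'' \emph{Nature Communications}, vol.~9, 2018.

\bibitem{hm} A.~W. Harrow and A.~Montanaro, ``Testing product states, quantum Merlin--Arthur games and tensor optimization,'' \emph{J. ACM}, vol.~60, 2013.

\bibitem{kdw} A.~Khisti, S.~N. Diggavi, and G.~W. Wornell, ``Secret-key generation using correlated sources and channels,'' \emph{IEEE Trans. Inf. Theory}, vol.~58, 2012; arXiv preprint, June 2009.

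\bibitem{li} C.~T. Li, ``Undecidability of network coding, conditional information inequalities, and conditional independence implication,'' \emph{IEEE Trans. Inf. Theory}, vol.~69, 2023.

\bibitem{maurer} U.~M. Maurer, ``Secret key agreement by public discussion from common information,'' \emph{IEEE Trans. Inf. Theory}, vol.~39, 1993.

\bibitem{per} V.~M. Prabhakaran, K.~Eswaran, and K.~Ramchandran, ``Secrecy via sources and channels,'' \emph{IEEE Trans. Inf. Theory}, vol.~58, 2012.

\bibitem{wyner} A.~D. Wyner, ``The wire-tap channel,'' \emph{Bell Syst. Tech. J.}, vol.~54, 1975.

\bibitem{wz} A.~D. Wyner and J.~Ziv, ``A theorem on the entropy of certain binary sequences and applications: Part I,'' \emph{IEEE Trans. Inf. Theory}, vol.~19, 1973.

\bibitem{xiao} M.~Xiao, ``The uncomputability of quantum capacity,'' arXiv:2612.19998.

\end{thebibliography}

\end{document}
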